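# Are Second Moments Enough for Validity Recovery? A Short Proof for Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan (2026) showed that a regression discontinuity interval computed as if the data were independent regains exact asymptotic coverage under dependence once auxiliary Gaussian noise is added to its center. This note gives a short, self-contained proof of that theorem with all of its conclusions: uniformly exact coverage, recovery of the leading constant, and non-triviality. A counting argument replaces the coupling of sample and population weights, and the triangle inequality replaces the variance analysis of the bias estimator. The same approach proves the companion theorem for random designs without blocking, coupling or exponential inequalities. There it also yields the exact leading term of the coverage error, under weaker moment and mixing conditions.

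## 1 Introduction

A sharp regression discontinuity design (RDD) identifies a treatment effect as the jump $\theta(f)$ of a regression function at a known cutoff. Inference usually starts from a local linear estimator, whose bias is either estimated (Calonico, Cattaneo and Titiunik, 2014; Cavaliere et al., 2026) or bounded (Armstrong and Kolesár, 2020). With dependent data the standard error also needs adjustment. Noack, Olma and Rothe (2026) do this for clusters, and Zhao and Song (2026) for time series.

Yuan (2026) avoids the adjustment by a procedure called *validity recovery*. Its interval has center $\theta(f)+\Delta-sZ$, where $\Delta$ is the error of a bias-corrected estimator, $s$ is a scale computed from the data, and $Z\sim N(0,1)$ is generated by the researcher. If the *displacement* $\Delta$ is small compared with $s$, then $Z$ determines the coverage. For a population mean, this mechanism is described by Leung (2021, Remark 1), who credits it to Eric Auerbach. In an RDD, the work lies in controlling $\Delta$ and $s$.

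**Definition 1** (Yuan, 2026). An interval is *non-trivial* if its pivot, $(\text{center}-\theta(f))/\text{radius}$, converges in law to a distribution with an everywhere positive density.

This note has two goals.

- **G1 (Fixed design).** Prove Yuan's main result, Theorem 1 of that paper, without approximating the smoothing weights or computing the variance of the bias estimator.
- **G2 (Random design).** Prove its companion, Theorem 3 of that paper, from second-moment bounds.

Sections 2 and 3 state the results, and the appendices prove them. The whole proof for G1 consists of Appendix A and Lemmas C.1 and C.2. No result of Yuan (2026) is used.

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, $z=\Phi^{-1}(1-\alpha/2)$, and $\mathrm{cv}(\xi)$ is the $(1-\alpha)$-quantile of $|N(\xi,1)|$. We write $\|U\|_2=(\mathbb EU^2)^{1/2}$. Constants $C$ do not depend on the sample size. They do not depend on $f$ either, except in Step 4 of Appendix A.

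## 2 Validity Recovery for Fixed-Design RDD

### 2.1 Model and assumptions

For each $T$ we observe
$$Y_t=f(x_t)+\varepsilon_t,\qquad \mathbb E\varepsilon_t=0,\qquad t=1,\dots,T,$$
at deterministic points $x_t\in[-C_\psi,C_\psi]$. Both $x_t$ and $\varepsilon_t$ may depend on $T$. The two *sides* are $I_-=[-C_\psi,0]$ and $I_+=(0,C_\psi]$, and $f_\pm$ is the restriction of $f$ to $I_\pm$.

**Assumption 1 (Design).** Let $\Psi_T(x)=T^{-1}\#\{t:x_t\le x\}$. There is a function $\Psi$ whose difference quotients on $[-C_\psi,C_\psi]$ lie in some $[\underline c,\bar c]\subset(0,\infty)$, and
$$D_T:=\sup_{|x|\le C_\psi}|\Psi_T(x)-\Psi(x)|=o(\log T/\sqrt T).$$

**Assumption 2 (Smoothness).** Fix an integer $S\ge3$, constants $\varepsilon_0,M_S>0$, and a function $\rho_S$ with $\rho_S(0+)=0$. The class $\mathcal F$ consists of those $f$ for which the Taylor polynomial $P_y$ of $f_\pm$ at $y$, of degree $S$, satisfies
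$$|f_\pm(x)-P_y(x)|\le M_S|x-y|^S\rho_S(|x-y|)$$
whenever $x,y\in I_\pm$, $0<|y|\le\varepsilon_0$ and $|x-y|\le\varepsilon_0$.

Letting $y\to0$ shows that $f_-$ is continuous at $0$ and that $f_+$ extends continuously to $0$. The target is $\theta(f)=f_+(0)-f_-(0)$.

Let $K:[-1,1]\to[0,1]$ be a symmetric Lipschitz density. A local fit is specified by a side $I$, a point $x$ in its closure, a degree $q\le S$ and a bandwidth $g$. Its *window* is $W=I\cap[x-g,x+g]$. With $u_t=(x_t-x)/g$ and $r(u)=(1,u,\dots,u^q)^\top$, set
$$
M=\frac1{Tg}\sum_{x_t\in W}K(u_t)r(u_t)r(u_t)^\top,\quad p(u)=r(0)^\top M^{-1}r(u),\quad w_t=\frac{\mathbf 1[x_t\in W]}{Tg}K(u_t)p(u_t). \tag{1}
$$
The fit is $\hat f^\pm_{q,g}(x)=\sum_tw_tY_t$. When the sign is omitted, the side is the one containing $x$. Let $v^\pm_{t,g}$ denote the weights for $q=1$ and $x=0$, and let $b=T^{-1/(2S+1)}$. Define
$$
\hat\theta_h=\sum_t(v^+_{t,h}-v^-_{t,h})Y_t,\qquad \hat B_h=\hat B_+-\hat B_-,\qquad \hat B_\pm=\sum_tv^\pm_{t,h}\big[\hat f^\pm_{S,b}(x_t)-\hat f^\pm_{S,b}(0)\big],
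$$
$$
\hat\sigma_g^2=\frac1T\sum_t\big(Y_t-\hat f_{1,g}(x_t)\big)^2,\qquad \hat C_g^2=Tg\sum_t\big[(v^+_{t,g})^2+(v^-_{t,g})^2\big].
$$

**Assumption 3 (Dependence and non-degeneracy).**

- D1. $\Lambda:=\sup_{T}\max_{t}\sum_{k=1}^T|\mathrm{Cov}(\varepsilon_t,\varepsilon_k)|<\infty$.
- D2. For some $\sigma_0>0$, $\pi_T:=\sup_{f\in\mathcal F}\mathbb P(\hat\sigma_h\le\sigma_0)\to0$.

Assumptions 1–3 follow from Yuan's Assumptions 2–4.

### 2.2 Observations behind the proof

**Observation 1: counting is enough.** A nonzero polynomial of degree at most $S$ cannot have a root in each of $S+1$ disjoint intervals. So $M$ is well conditioned once $S+1$ such intervals in the window each hold of order $Tg$ design points. This gives every bound on the weights that we need.

**Observation 2: the bias estimator needs no separate analysis.** On each side, the corrected estimator equals the pilot fit at $0$ plus a local linear smooth of the pilot residuals. This is a form of Tukey's (1977) twicing. Let $e_\pm=\hat f^\pm_{S,b}-f_\pm$ be the pilot error. Since $\sum_tv^\pm_{t,h}=1$,
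$$
\Delta:=\hat\theta_h-\hat B_h-\theta(f)=\Delta_+-\Delta_-,\qquad \Delta_\pm=\sum_tv^\pm_{t,h}\varepsilon_t+e_\pm(0)-\sum_tv^\pm_{t,h}e_\pm(x_t). \tag{2}
$$
The weights have bounded absolute sum. Hence $\Delta$ inherits the pointwise $L^2$ rate of the pilot, however the pilot errors are correlated.

### 2.3 The recovery theorem

Let $m_T=\lfloor T^{2S/(2S+1)}/l_T\rfloor+1$. Given the data, let $\bar G$ be the mean of $m_T$ independent draws from $N(\hat B_h,\hat\sigma_h^2\hat C_h^2)$. The recovered interval is
$$
\mathbf{CI}=\Big[\hat\theta_h-\bar G\ \pm\ \hat\sigma_h\hat C_h\,\mathrm{cv}(l_T^{-1/2})\,m_T^{-1/2}\Big]. \tag{3}
$$
Its *leading constant* is the coefficient of $m_T^{-1/2}$. The conventional interval at a bandwidth $h_0$ has radius $\hat\sigma_{h_0}\hat C_{h_0}z\,(Th_0)^{-1/2}$, so its leading constant is $\hat\sigma_{h_0}\hat C_{h_0}z$.

**Theorem 1** (Yuan, 2026, Theorem 1). *Let Assumptions 1–3 hold and fix $\alpha\in(0,1)$. Suppose $h\to0$, $b/h\to0$, $l_T\to\infty$ and $l_T=o(T^{S/(2S+1)})$.*

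1. **(Uniformly exact coverage)** *For large $T$,*
$$\sup_{f\in\mathcal F}\big|\mathbb P(\theta(f)\in\mathbf{CI})-(1-\alpha)\big|\le C/l_T+\pi_T\longrightarrow0 .$$
2. **(Recovery of leading constant)** *Suppose also that $\Psi$ has one-sided derivatives at $0$, and that $f_\pm$ are bounded and piecewise continuous. If $h_0\to0$ and $D_T/h_0\to0$, then*
$$\frac{\hat\sigma_h\hat C_h\,\mathrm{cv}(l_T^{-1/2})}{\hat\sigma_{h_0}\hat C_{h_0}\,z}\xrightarrow{\ \mathbb P\ }1 .$$
3. **(Non-triviality)** *The pivot of $\mathbf{CI}$ converges in law to $N(0,z^{-2})$.*

**Remark 1 (What has changed in the statement?).** The explicit bound in part 1 is a by-product of the proof. Yuan also assumes equal error variances and $\mathrm{Var}(\hat\theta_h)=O(1/(Th))$. The first condition is not needed, and the second follows from D1.

### 2.4 Comparison with the existing proof

The only earlier proof known to me is Yuan's. The table shows what is removed from it.

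| Task | Yuan (2026) | This note |
|---|---|---|
| Bounding the weights | Coupling with population weights, by Stieltjes integration by parts, Weyl's inequality and perturbation of inverses (Theorem E.1, Lemma G.2) | Counting points in $S+1$ intervals |
| Bounding $\Delta$ | Variance expansion for the composed weights of $\hat B_h$, then a separate bias calculation (Lemma F.1, Theorem F.1, Corollaries F.1–F.2) | The triangle inequality in (2) |
| Limit of $\hat C_g$ | The coupling and two further integral approximations | Convergence of a distribution function |

Several ingredients are not new. Conditioning on the data, the bound through $\Lambda$, the lower bound on $\hat C_h$ and the treatment of discontinuities follow Yuan, whose bias calculation also uses the expectation of (2). Passing from an eigenvalue bound to weight bounds is standard (Tsybakov, 2009, Section 1.6). Controlling a design matrix by cell counts is also a familiar device in local polynomial theory.

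## 3 Validity Recovery for Random-Design RDD

Now let $Y_i=f(X_i)+\varepsilon_i$ for $i=1,\dots,n$, with $C_\psi=\varepsilon_0=1$. We keep the notation of Section 2, with $n$ and $X_i$ in place of $T$ and $x_t$.

**Assumption 4 (Random design).**

- R1. The $X_i$ share a distribution function $\Psi$ on $[-1,1]$, with density in $[\underline c,\bar c]\subset(0,\infty)$.
- R2. $\mathbb E[\varepsilon_i\mid X_i]=0$, $\mathbb E[\varepsilon_i^2\mid X_i]=\sigma^2>0$ and $\mathbb E[\varepsilon_i^4\mid X_i]\le B_1$.
- R3. There are $k_0$, $B_2$ and a summable sequence $c_k\ge0$ such that, for all $i$, all $k\ge k_0$ and all intervals $J\subset[-1,1]$,
$$\mathbb E\big[|\varepsilon_i\varepsilon_{i+k}|\,\mathbf 1[X_i,X_{i+k}\in J]\big]\le c_k|J|+B_2|J|^2 .$$
- R4. The strong mixing coefficients $a_k$ of $(X_i,\varepsilon_i)_{i\ge1}$ satisfy $a_k=O(k^{-3})$.

Yuan's model and Assumptions 5–7 imply these conditions. They require conditional moments of an order above $4+1/S$, and $\beta$-mixing at a rate $k^{-\gamma}$ with $\gamma>3+1/S$.

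Fix $0<\tau<S/(2S+1)$. Define $\mathbf{CI}_\tau$ by the construction in (3), with $m_T$, $\mathrm{cv}(l_T^{-1/2})$ and $\hat\sigma_h^2$ replaced by
$$
m_n=\lfloor n^{2S/(2S+1)-2\tau}\rfloor+1,\qquad \mathrm{cv}(n^{-\tau/2}),\qquad \tilde\sigma^2=\frac1n\sum_i\big(Y_i-\hat f_{S,b}(X_i)\big)^2 .
$$
If some fit is singular, the interval may be defined arbitrarily. In this setting the conventional leading constant is $\tilde\sigma\hat C_hz$.

**Theorem 2.** *Let Assumptions 2 and 4 hold, fix $\alpha\in(0,1)$, and suppose $0<h<1$ and $b/h\to0$. Then, uniformly over $f\in\mathcal F$,*
$$
\mathbb P(\theta(f)\in\mathbf{CI}_\tau)=1-\alpha+z\phi(z)\,n^{-\tau}+o(n^{-\tau}). \tag{4}
$$
*Moreover, the ratio of the two leading constants tends to one in probability, and $\mathbf{CI}_\tau$ is non-trivial.*

Yuan's Theorem 3 bounds undercoverage by $o(n^{-2S/(2S+1)})$ and overcoverage by $O(n^{-\tau})$. Both bounds follow from (4). In fact there is no undercoverage for large $n$, and the overcoverage rate is sharp.

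**Remark 2 (Why are second moments enough?).** Yuan shows that $|\Delta|/s$ exceeds $n^{-\tau/2}$ with probability $o(n^{-2S/(2S+1)})$. That argument uses blocking, Berbee's coupling, Bernstein's inequality and a uniform rate for the pilot. However, the critical value provides surplus coverage of order $n^{-\tau}$, while a displacement costs at most $\Delta^2/s^2$. It therefore suffices to show that the average cost is $o(n^{-\tau})$. Lemma C.2 makes this comparison. It is a second-moment version of the coverage expansion in Yuan's Theorem 2.

## 4 Conclusions

Validity recovery needs a mean-square bound on the displacement and a lower bound on the scale. In a fixed design, counting design points and identity (2) supply what the assumptions do not already give. In a random design, Chebyshev's inequality and a second-moment maximal inequality complete the same argument.

## Appendix A. Proof of Results in Section 2

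**Proof of Theorem 1.** Each bandwidth $g\in\{b,h,h_0\}$ satisfies $g\to0$ and $D_T/g\to0$. So Lemma C.1 applies to all fits once $T$ is large. Since $2|w_tw_k|\le w_t^2+w_k^2$, every fit satisfies
$$
\Big\|\sum_tw_t\varepsilon_t\Big\|_2^2\le\Lambda\sum_tw_t^2\le\frac C{Tg}. \tag{A.1}
$$

**Step 1** (Displacement). Note that $(Tb)^{-1/2}=b^S$. By (A.1) and Lemma C.1(iii), $\|e_\pm(x)\|_2\le Cb^S$ for $0\le\pm x\le h$. The triangle inequality in (2) gives
$$
\|\Delta_\pm\|_2\le\frac C{\sqrt{Th}}+\Big(1+\sum_t|v^\pm_{t,h}|\Big)Cb^S\le Cb^S .
$$

**Step 2** (Coverage and non-triviality). Write $\bar G=\hat B_h+sZ$, where $s=\hat\sigma_h\hat C_h/\sqrt{m_T}$ and $Z\sim N(0,1)$ is independent of the data. Let $A=\{\hat\sigma_h>\sigma_0\}$. Lemma C.1(i) gives $\hat C_h\ge1/C$, so
$$\mathbb E[\mathbf 1_A\Delta^2/s^2]\le Cm_Tb^{2S}\le C/l_T .$$
Lemma C.2 with $\xi=l_T^{-1/2}$ now proves parts 1 and 3. It also gives $\mathrm{cv}(l_T^{-1/2})\to z$. The next two steps handle the other factors in part 2, with $g\in\{h,h_0\}$.

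**Step 3** (Design factor). Let $\mu_T$ put mass $1/(Tg)$ at $x_t/g$ for each $t$ with $0<x_t\le g$. For $0\le u\le1$,
$$
\mu_T[0,u]=\frac{\Psi(gu)-\Psi(0)}g+O(D_T/g)\longrightarrow\Psi'(0+)\,u .
$$
So $\mu_T$ has the same weak limit for both bandwidths. By (1),
$$
Tg\sum_t(v^+_{t,g})^2=r(0)^\top M^{-1}\Big(\int K^2rr^\top d\mu_T\Big)M^{-1}r(0),\qquad M=\int Krr^\top d\mu_T .
$$
The integrands are continuous on $[0,1]$ and $\|M^{-1}\|\le C$, so this quantity also has the same limit for both bandwidths. The limit is positive by Lemma C.1(i). The side $I_-$ is treated in the same way. Hence $\hat C_h/\hat C_{h_0}\to1$.

**Step 4** (Residual scale). Let $\Gamma=\hat f_{1,h}-\hat f_{1,h_0}$. The triangle inequality in $\mathbb R^T$ gives
$$
\mathbb E(\hat\sigma_h-\hat\sigma_{h_0})^2\le\frac1T\sum_t\|\Gamma(x_t)\|_2^2. \tag{A.2}
$$
By (A.1) and Lemma C.1(ii) with the constant polynomial $f(x)$,
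$$
\|\hat f_{1,g}(x)-f(x)\|_2\le C\sup_{y\in W}|f(y)-f(x)|+C(Tg)^{-1/2}.
$$
Here $Tg\to\infty$, because (C.1) applied to a single design point gives $1/T\le2D_T$. Thus $\|\Gamma(x)\|_2$ is uniformly bounded. For each $\zeta>0$, it tends to zero uniformly over points at distance at least $\zeta$ from the finitely many discontinuities of $f$.

By (C.1), the remaining design points in $(-C_\psi,C_\psi]$ form a fraction at most $C\zeta+o(1)$ of the sample. Points at $-C_\psi$ need attention only if $f$ jumps there and $\Psi(-C_\psi)>0$, and Remark A.1 covers that case. Letting $T\to\infty$ and then $\zeta\to0$ shows that (A.2) tends to zero. By D2, $\hat\sigma_{h_0}/\hat\sigma_h\to1$ in probability. ∎

**Remark A.1 (A point mass at the endpoint).** Assumption 1 allows $N\asymp T$ design points to sit at $x=-C_\psi$. In that case $\|\Gamma(x)\|_2\to0$ even if $f$ jumps at $x$. By (A.1), it suffices to show that $\mathbb E\hat f_{1,g}(x)$ has the same limit for both bandwidths.

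If $K(0)=0$, the endpoint gets no weight and the limit is $f(x+)$. If $K(0)>0$, each of the $N$ points has weight $K(0)p(0)/(Tg)$, which is $O(1/N)$ because $\sum_t|w_t|\le C$. By (1) and $K\le1$,
$$\sum_tw_t^2\le p(0)/(Tg)=O(1/T).$$
By Cauchy–Schwarz, the other $O(Tg)$ weights have absolute sum $O(\sqrt g)$. So the limit is $f(x)$.

## Appendix B. Proof of Results in Section 3

We use one outside result, Davydov's inequality (Doukhan, 1994, Section 1.2.2). If $U$ is a function of $(X_i,\varepsilon_i)$ and $V$ is a function of $(X_{i+k},\varepsilon_{i+k})$, then
$$
|\mathrm{Cov}(U,V)|\le8\,a_k^{1/2}(\mathbb EU^4\,\mathbb EV^4)^{1/4}. \tag{B.1}
$$
Since $\sum_k a_k^{1/2}<\infty$, the sample mean of any function of $(X_i,\varepsilon_i)$ bounded by one has variance at most $C/n$.

**Proof of Theorem 2.** Put $\gamma_n=b^S\log n$.

**Step 1** (Design). Let $A_0=\{D_n\le\eta b\}$, with $\eta$ from Lemma C.1. Take $O(1/b)$ quantiles of $\Psi$ whose levels run from $0$ to $1$ in steps of at most $\eta b/2$. By monotonicity, outside $A_0$ we have $|\Psi_n-\Psi|>\eta b/2$ at one of them. Chebyshev's inequality gives
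$$\mathbb P(A_0^c)\le C/(nb^3)=Cb^{2S-2}.$$

For large $n$, on $A_0$, Lemma C.1 applies to all pilot fits and to the local linear fits at $0$. In each of them, $Kp$ has supremum and total variation at most $C$ on $[-1,1]$. Summing by parts in increasing order of the $X_i$ gives, with $R^*$ as in Lemma C.3,
$$
\Big|\sum_iw_i\varepsilon_i\Big|\le\frac{C\,R^*(W)}{ng}\qquad\text{on }A_0. \tag{B.2}
$$

**Step 2** (Displacement). Consider the cells $[kb,(k+1)b)$ that meet $[-1,1]$. The pilot windows of all points in cell $k$ lie in $J_k=[(k-1)b,(k+2)b]\cap[-1,1]$. By (B.2) and Lemma C.1(iii), on $A_0$ the pilot error throughout that cell is at most
$$Cb^S+CR^*(J_k)/(nb).$$
By Lemma C.3, this bound has $L^2$ norm at most $C\gamma_n$.

On $A_0$ each cell almost surely holds at most $Cnb$ observations, by (C.1). For $b\le g\le1$, at most $Cg/b$ cells meet $[-g,g]$. Writing $e=\hat f_{S,b}-f$, we obtain
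$$
\mathbb E[\mathbf 1_{A_0}e_\pm(0)^2]\le C\gamma_n^2,\qquad \mathbb E\Big[\frac{\mathbf 1_{A_0}}{ng}\sum_{|X_i|\le g}e(X_i)^2\Big]\le C\gamma_n^2. \tag{B.3}
$$
In (2), bound the first term by (B.2) and Lemma C.3, and the second by (B.3). For the third, use Cauchy–Schwarz, $\sum_i(v^\pm_{i,h})^2\le C/(nh)$, and (B.3) with $g=h$. The result is $\mathbb E[\mathbf 1_{A_0}\Delta^2]\le C\gamma_n^2$.

**Step 3** (Scale). By the triangle inequality,
$$
\tilde\sigma\ge\Big(\frac1n\sum_i\varepsilon_i^2\Big)^{1/2}-\Big(\frac1n\sum_ie(X_i)^2\Big)^{1/2}.
$$
For $L=2B_1/\sigma^2$, the bounded variables $\min(\varepsilon_i^2,L)$ have mean at least $\sigma^2-B_1/L=\sigma^2/2$. By Chebyshev's inequality, the first term is at least $\sigma/2$ except with probability $C/n$. By (B.3) with $g=1$, the probability that $A_0$ holds and the second term exceeds $\sigma/4$ is at most $C\gamma_n^2$. Hence $A=A_0\cap\{\tilde\sigma\ge\sigma/4\}$ satisfies $\mathbb P(A^c)\le Cb^{2S-2}$.

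**Step 4** (Coverage). Let $s=\tilde\sigma\hat C_h/\sqrt{m_n}$. On $A$ we have $\hat C_h\ge1/C$, so
$$
\mathbb E[\mathbf 1_A\Delta^2/s^2]+\mathbb P(A^c)\le Cn^{-2\tau}\log^2n+Cb^{2S-2}=o(n^{-\tau}).
$$
The last step uses $b^{2S-2}\le b^S=n^{-S/(2S+1)}$. Lemma C.2 with $\xi=n^{-\tau/2}$ gives (4) and non-triviality. On $A$, the ratio of leading constants equals $\mathrm{cv}(\xi)/z$, which tends to one. ∎

## Appendix C. Technical Lemmas

**Lemma C.1 (Weights).** *Let the difference quotients of $\Psi$ lie in $[\underline c,\bar c]$. There is $\eta>0$ such that the following holds for every fit with $D_T\le\eta g$ whose side contains $(x,x+g)$ or $(x-g,x)$.*

*(i) $\|M^{-1}\|\le C$, $\sum_tw_t=1$, $\sum_t|w_t|\le C$ and $Tg\sum_tw_t^2\le C$. If $x=0$ and $g<C_\psi$, then also $Tg\sum_tw_t^2\ge1/C$.*

*(ii) For every polynomial $P$ of degree at most $q$,*
$$\Big|\sum_tw_tf_\pm(x_t)-f_\pm(x)\Big|\le C\sup_{W\cup\{x\}}|f_\pm-P| .$$

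*(iii) If $f\in\mathcal F$, $q=S$, $W\subset[-\varepsilon_0,\varepsilon_0]$ and $g$ is small enough, the left side in (ii) is at most $Cg^S$.*

**Lemma C.2 (Calibration).** *Let $\Delta$, $s$ and an event $A$ be determined by the data, with $s>0$ on $A$. Let $Z\sim N(0,1)$ be independent of the data. Suppose that on $A$ an interval has center $\theta+\Delta-sZ$ and radius $s\,\mathrm{cv}(\xi)$. Put $\delta=\mathbb E[\mathbf 1_A\Delta^2/s^2]+\mathbb P(A^c)$.*

*Then the interval covers $\theta$ with probability within $\delta$ of $2\Phi(\mathrm{cv}(\xi))-1$. As $\xi\to0$,*
$$\mathrm{cv}(\xi)\to z,\qquad 2\Phi(\mathrm{cv}(\xi))-1=1-\alpha+z\phi(z)\xi^2+o(\xi^2).$$
*If also $\delta\to0$, the pivot converges in law to $N(0,z^{-2})$.*

**Lemma C.3 (Maximal inequality, for Theorem 2 only).** *For an interval $J\subset[-1,1]$, let $R(J)=\sum_i\varepsilon_i\mathbf 1[X_i\in J]$, and let $R^*(J)$ be the maximum of $|R|$ over subintervals of $J$. Under Assumption 4, for $n\ge2$,*
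$$\|R^*(J)\|_2\le C\sqrt{n|J|}\,\log n.$$

**Proof of Lemma C.1.** Every interval $J\subset(-C_\psi,C_\psi]$ satisfies
$$
\underline c|J|-2D_T\le T^{-1}\#\{t:x_t\in J\}\le\bar c|J|+2D_T. \tag{C.1}
$$
Fix disjoint closed intervals $U_0,\dots,U_S\subset(0,1)$, of a common length $\lambda>0$, on which $K>0$. For a unit vector $\nu$, the polynomial $\nu^\top r$ has at most $S$ roots. So the continuous function
$$\nu\mapsto\sum_{j=0}^S\min_{u\in U_j}K(u)\,(\nu^\top r(u))^2$$
is positive on the unit sphere. Let $\kappa>0$ be its minimum there, and take $\eta=\underline c\lambda/4$.

If the side contains $(x,x+g)$, then by (C.1) each $x+gU_j$ holds at least $\underline c\lambda Tg/2$ design points. Hence $\nu^\top M\nu\ge\kappa\underline c\lambda/2$. The other case follows by reflection. Thus $\|M^{-1}\|\le C$ and $\max_t|w_t|\le C/(Tg)$.

By (1), $\sum_tw_tr(u_t)=r(0)$. So the weights reproduce polynomials of degree at most $q$, and in particular sum to one. By (C.1), the window holds at most $CTg$ design points above $-C_\psi$, and their weights have absolute sum at most $C$. Any points at $-C_\psi$ share a common weight, so they contribute at most $1+C$. This bounds $\sum_t|w_t|$, and then $\sum_tw_t^2\le\max_t|w_t|\sum_t|w_t|\le C/(Tg)$. For $x=0$ and $g<C_\psi$, Cauchy–Schwarz gives $1\le CTg\sum_tw_t^2$. This proves (i).

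For (ii), subtract $P$ from $f_\pm$, which leaves the left side unchanged, and use $\sum_t|w_t|\le C$. For (iii), take $P=P_y$ for any nonzero $y\in W$. All of $W\cup\{x\}$ lies within $2g$ of $y$, and $\rho_S\le1$ on $(0,2g]$ for small $g$. ∎

**Proof of Lemma C.2.** Put $c=\mathrm{cv}(\xi)$ and $H(y)=\Phi(c-y)+\Phi(c+y)-1$. On $A$, the coverage probability given the data is $H(\Delta/s)$. We have $H'(0)=0$ and $H''(y)=\phi'(c-y)+\phi'(c+y)\in[-1,1]$. Therefore $|H(y)-H(0)|\le y^2$, and taking expectations proves the first claim.

By the definition of $c$, $H(\xi)=1-\alpha$. So $H(0)\to1-\alpha$, which means $c\to z$. By Taylor's theorem, $H(0)-H(\xi)=-\tfrac12H''(y)\xi^2$ for some $y\in[0,\xi]$, and $H''(y)\to-2z\phi(z)$.

Finally, on $A$ the pivot equals $(\Delta/s-Z)/c$. If $\delta\to0$, then $\mathbb P(A)\to1$ and $\mathbf 1_A\Delta/s\to0$ in probability, so Slutsky's theorem applies. ∎

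**Proof of Lemma C.3.** Step 1 splits the lags as in Hansen (2008) and Yuan (2026, Lemma G.4). Step 2 is the bisection argument of Rademacher and Menshov.

**Step 1** (One interval). Let $\lambda=|J|>0$ and $V_i=\varepsilon_i\mathbf 1[X_i\in J]$. Then $\mathbb EV_i=0$ and $\mathbb EV_i^2+\mathbb EV_i^4\le C\lambda$. By Cauchy–Schwarz, R3 extends to $0\le k<k_0$ with $c_k=C$. Using R3 at lags $k\le1/\lambda$ and (B.1) at larger lags,
$$
\mathbb ER(J)^2\le Cn\Big(\sum_{0\le k\le1/\lambda}(c_k\lambda+\lambda^2)+\lambda^{1/2}\sum_{k>1/\lambda}k^{-3/2}\Big)\le Cn\lambda .
$$
Let $\bar R(J)=\sum_i|V_i|$. If $\lambda\le2/n$, then R3 alone gives $\mathbb E\bar R(J)^2\le C(n\lambda+n^2\lambda^2)\le Cn\lambda$.

**Step 2** (All subintervals). Bisect $J$ repeatedly into disjoint pieces, down to level $N=\lceil\log_2n\rceil$. Any subinterval is a disjoint union of at most two pieces from each level and parts of at most two pieces of level $N$.

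At each level, the largest $R^2$ is at most the sum of $R^2$ over the pieces, which has mean at most $Cn|J|$ by Step 1. The same holds for $\bar R^2$ at level $N$, and $\bar R$ dominates the contribution of any part of a piece. The triangle inequality gives $\|R^*(J)\|_2\le C(N+2)\sqrt{n|J|}$. ∎
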